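# The Sample Cost of Ignoring Second-Order Neighbors in Coordinated Learning of Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinated multi-neighborhood learning (CML) estimates a directed acyclic graph (DAG) around several target nodes. It recovers the second-order neighbors of the targets, but treats them as latent when deciding which edges join different neighborhoods. We determine the cost of this choice in linear Gaussian models.

Suppose that the targets and their neighbors have known, bounded Markov blankets and bounded variance inflation factors. Suppose also that separating sets have size at most $\ell$, and that the nonzero partial correlations in a specified family of tests have magnitude at least $c$. Let $D$ bound the number of targets and neighbors up to second order. For large $\ell$, $\ell^2\le D\le\ell^{O(1)}$ and $c\le\ell^{-1-\epsilon}$, the minimax sample size for the between-neighborhood edges is of order $\ell\log D/c^2$ without the second-order neighbors and $\log D/c^2$ with them. The range of $c$ is optimal up to $\epsilon$.

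We also treat the assumptions of the CML consistency theorem, which allow large blankets. With sparsity $q$, large $q$ and $D/q$, and small $c$, the minimax sample size for the skeleton is of order $q\log(D/q)/c^2$. No method can therefore relax that theorem's condition on the exponents.

## I. Introduction

Local structure learning estimates the part of a causal DAG that surrounds a few variables of interest. Smith and Zhou [1] observed that several such neighborhoods are best learned together, because edges between them carry orientations from one to another. Their CML algorithm finds these edges in a first phase that uses only the targets and their Markov blankets. A second phase uses the second-order neighbors, but only to delete edges inside a single neighborhood.

The high-dimensional guarantee for CML [1, Theorem 5] involves the sparsity $q_n=\max(\ell_n,\nu_n)$. Here $\ell_n$ bounds the size of separating sets, and $\nu_n$ bounds the degrees of nodes in the neighborhoods. The theorem assumes that $q_n=O(n^{1-b})$ and that nonzero partial correlations are at least of order $n^{-d}$, with $d<b/2$. A single conditional independence (CI) test needs only $d<1/2$. We ask how much of this gap belongs to the problem and how much to the design of the algorithm.

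### A. Relevant Work

The condition $d<b/2$ comes from a union bound over conditioning sets, as in the analyses of the PC [2] and FCI [3] algorithms. For polytrees and polyforests on $p$ nodes, the optimal sample size under a signal condition $c$ is of order $\log p/c^2$ [4]–[6]. There, conditioning sets of size one suffice.

For equal-variance DAGs, the lower bound of [7] is the maximum of a sparsity term and a signal term, and the bounds of [8] differ by a factor of the in-degree. None of these lower bounds contains the product of sparsity, logarithm and $c^{-2}$. Lower bounds on the number of oracle tests are proved in [9], [10] by hiding one missing edge in a clique. Our hard models also hide one missing edge, but from an estimator that sees the data.

Our constructions borrow the second-moment method for sparse spiked covariances [11], [12], expander codes [13], quiet planting of isolated solutions [14], and the encoding of constraints by independent sets [15].

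Our algorithm combines locally valid parent sets [16], local tests for non-ancestors [17], [18], and the description of minimal separators by moral graphs [19]. Without measured blankets, FCI+ [20] uses a polynomial number of tests whose exponent grows with the degree of the marginal graph.

### B. Contribution

The results are as follows.

- **A lower bound for the first phase.** Under Assumption B below, every method that finds between-neighborhood edges without data on second-order neighbors needs order $\ell\log\ell/c^2$ samples. This holds for large $\ell$, $D\ge\ell^2$ and $c\le\ell^{-1-\epsilon}$, with blankets of size at most four. The assumption itself forces minimum separating sets to have size $O(1/c)$.
- **Removal of the factor $\ell$.** Under the same assumption, second-order neighbors reduce the sample size to the optimal order $\log D/c^2$. The number of tests is quadratic in the number of neighborhood nodes, whatever the value of $\ell$.
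- **Sharpness of $d<b/2$.** Under the assumptions of [1, Theorem 5], the skeleton needs order $q\log(D/q)/c^2$ samples, for large $q$ and $D/q$ and small $c$. No relation between $q$ and $c$ is required, and the bound is attained.

Section II fixes notation. Section III treats bounded blankets, and Section IV treats the assumptions of [1]. Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

A *model* consists of a DAG $G$, a target set $T$, and a centered linear Gaussian structural equation model with positive error variances that is faithful to $G$. We write $pa(v)$ for the parents of $v$ and $mb(v)$ for its Markov blanket. The set $an(\cdot)$ of ancestors includes its arguments. Put

$$NB_v=mb(v)\cup\{v\},\qquad N=\bigcup_{t\in T}NB_t,\qquad O=\bigcup_{v\in N}NB_v .$$

The second-order neighbors are the nodes of $O\setminus N$.

We use the moralization criterion [21]: a set $S$ d-separates $I$ from $J$ exactly when it separates them in the moral graph of $an(I\cup J\cup S)$.

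### A. The Neighborhood Skeleton

A pair in $N$ is a *between-neighborhood pair* if no $NB_t$ with $t\in T$ contains both nodes. The ground-truth graph $\mathcal G_N^*$ of [1] joins such a pair when it has an inducing path. Equivalently [22], it joins the pair when no subset of $N$ d-separates it. Any other pair in $N$ is joined when it is adjacent in $G$. We call the resulting undirected graph the *skeleton*.

The *separation order* is the least $\ell$ such that every unjoined between-neighborhood pair is d-separated by at most $\ell$ nodes of $N$.

**Remark 1.** We estimate the skeleton because the equivalence class of $\mathcal G_N^*$ need not be identifiable. Take the edges $i\leftarrow z\to j$, $i\to t\leftarrow j$ and $k\to s$, with $T=\{s,t\}$. Add either $z\to k$ or $k\to z$. The two DAGs are Markov equivalent and satisfy Assumption 1 of [1].

In $\mathcal G_N^*$, the first DAG gives $i\leftrightarrow k\leftrightarrow j$ and the second gives $i\leftarrow k\to j$, with $i,j$ nonadjacent in both. The orientation claims of [1, Theorems 2, 3 and 5] therefore need a further hypothesis. Our lower bounds apply to any output that includes the skeleton.

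### B. Estimators and Margins

Every estimator is given $T$, the sets $mb(v)$ for $v\in N$, and the parameters of the model class. A *first-order estimator* receives $n$ independent copies of $X_N$. A *second-order estimator* receives $n$ independent copies of $X_O$. As an estimator of between-neighborhood edges, CML is first-order.

A triple $(i,j,S)$ has *margin $c$* if the partial correlation $\rho_{ij\mid S}$ is zero or has magnitude at least $c$. Our sample tests declare independence when $|\hat\rho_{ij\mid S}|<c/2$.

The *variance inflation factor* of $v$ is $\operatorname{Var}(X_v)/\operatorname{Var}(X_v\mid X_{mb(v)})$. If it is at most $\kappa$, then $\rho_{vj\mid S}^2\le1-1/\kappa$ for all $j$ and $S$.

Unsubscripted constants $C$ are absolute and may change from line to line.

## III. Coordination With Bounded Blankets

### A. Algorithm Details

The first phase of CML searches among subsets of $N$ for a separating set. With the second-order neighbors, we can instead construct one candidate that separates whenever any subset of $N$ does.

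Call $P\subseteq mb(z)$ *admissible* for $z$ if both of the following hold.

1. No $u\in P$ is independent of $z$ given a subset of $mb(z)\setminus\{u\}$.
2. No two nodes $u,v\in P$ are independent given a set $S$ with $z\in S\subseteq NB_z\setminus\{u,v\}$.

Say that $P$ *screens* $z$ from $j$ if $j\in P$ or $X_z\perp X_j\mid X_P$.

**Algorithm 1.**

1. For each $z\in N$, list its admissible sets.
2. For each such set $P$ and each $j\in N\setminus\{z\}$, determine whether $P$ screens $z$ from $j$.
3. For each pair $i,j\in N$, let $W_{ij}$ be the set of $z\in N\setminus\{i,j\}$ for which no single admissible set screens $z$ from both $i$ and $j$.
4. Join a between-neighborhood pair $i,j$ unless $X_i\perp X_j\mid X_{W_{ij}}$.

**Lemma 1.** *In every model, given a CI oracle, $W_{ij}\subseteq an(i,j)$. If some subset of $N$ d-separates $i$ and $j$, then $W_{ij}$ does.*

### B. Theoretical Analysis

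**Assumption B** (parameters $\ell,D,c,B,\kappa$). We have $|O|\le D$, and the separation order is at most $\ell$. Every $v\in N$ has $|mb(v)|\le B$ and variance inflation factor at most $\kappa$. The following triples $(i,j,S)$ have margin $c$.

- (B1) Those with $i,j\in N$ and $S\subseteq N$, where $|S|\le\ell$ or $S\subseteq an(i,j)$.
- (B2) Those with $i\in N$, $j\in N\cup mb(i)$ and $S\subseteq mb(i)$.
- (B3) Those with $i,j\in mb(z)$ and $z\in S\subseteq NB_z$, for some $z\in N$.

This list contains every test that CML can perform when its conditioning sets are capped at size $\ell$. It also contains every test in the population run of Algorithm 1. It is not comparable with (A4) of [1], which covers conditioning sets that mix second-order neighbors of different nodes, but does not cover endpoints outside $N$.

**Theorem 2.** *For every $\epsilon>0$ there are $\ell_\epsilon$ and $a_\epsilon>0$ such that the following holds. Let $\ell\ge\ell_\epsilon$, $D\ge\ell^2$, $0<c\le\ell^{-1-\epsilon}$, and*

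$$n\le a_\epsilon\,\frac{\ell\log\ell}{c^2}.$$

*Then every first-order estimator of the between-neighborhood edges errs with probability greater than $1/3$ on some model satisfying Assumption B with $B=4$ and $\kappa=100$.*

In the hard models, the sets that nearly separate two given nodes correspond to the words of a code. A small change in covariance turns one of them into an exact separator. The distance of the code preserves the margin for all the other sets, and the direction of the change is hidden from the estimator.

**Theorem 3.** *Under Assumption B, let $0<\alpha<1/2$ and*

$$n\ge C\,\frac{\kappa+B+\log(|N|/\alpha)}{c^2}.$$

*Then Algorithm 1 recovers the between-neighborhood edges with probability at least $1-\alpha$. It performs $O(4^B|N|^2)$ CI tests.*

The next result supplies the matching bounds. It also shows that Theorem 2 covers nearly all possible separation orders.

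**Proposition 4.**

1. *Under Assumption B with $\ell\ge1$, a first-order estimator recovers the between-neighborhood edges with probability at least $2/3$ from $C\ell\log D/c^2$ samples.*
2. *Let $B=4$, $\kappa=100$, $\ell\ge1$, $D\ge C$ and $c\le1/C$. A second-order estimator with that guarantee under Assumption B needs at least $\log D/(Cc^2)$ samples.*
3. *Every model satisfying Assumption B has separation order at most $\kappa^2(B+1)/c$.*

**Corollary 5.** *Fix $\epsilon>0$ and $a\ge2$. Let $B=4$, $\kappa=100$, $\ell^2\le D\le\ell^a$ and $c\le\ell^{-1-\epsilon}$, with $\ell$ large. Under Assumption B, the minimax sample size for the between-neighborhood edges is of order*

$$\frac{\ell\log D}{c^2}\quad\text{for first-order estimators},\qquad \frac{\log D}{c^2}\quad\text{for second-order estimators}.$$

*The implied constants depend only on $\epsilon$ and $a$.*

Near the end of this range, the two sample sizes grow roughly as $c^{-3}$ and $c^{-2}$. The improvement uses at most five times as many variables, all of which CML has already identified.

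## IV. The Case of Unbounded Blankets

Bounded degree in $N$ does not bound the blankets, because a child outside $N$ can have many parents. We now turn to the hypotheses of [1, Theorem 5], stated for one sample size.

**Assumption A** (parameters $q,D,c$). We have $|O|\le D$. The separation order and the degree of every node of $N$ are at most $q$. Every triple with $i,j\in N$, $S\subseteq O$ and $|S|\le q$ has margin $c$.

**Theorem 6.** *Let $q\ge C$, $D\ge Cq$ and $0<c\le1/C$. Under Assumption A, the least sample size at which a second-order estimator can recover the skeleton with worst-case probability at least $2/3$ is of order*

$$\frac{q\log(D/q)}{c^2}.$$

*The lower bound holds even if $|T|=1$, $|N|=3$, all variables lie in $O$, the variance inflation factors in $N$ are at most $100$, and the margin holds for $S\subseteq O$ of every size.*

The hard models satisfy the hypotheses of [1] in their original form. Assumption 1 there is vacuous for one target, and the quantity $\ell_n$ is zero. Condition (A4) holds with $M=\sqrt{0.99}$ for every cap $m_n$. The neighbor sets are the same in all the hard models, so (A5) holds trivially.

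**Corollary 7.** *Let $q=\lfloor n^{1-b}\rfloor$, $D=\lfloor n^a\rfloor$ and $c=n^{-d}$, where $0<b<1$, $a>1-b$ and $d>0$. The skeleton can be estimated uniformly consistently under Assumption A if and only if $d<b/2$.*

**Remark 2.** Theorem 6 uses the locality of (A4). Its second-order neighbors are highly collinear, which (A4) allows because it constrains only pairs in $N$. We make no claim about strong faithfulness imposed on all pairs.

## V. Conclusion

Under its own assumptions, the rate in the CML consistency theorem is optimal for the skeleton. Under Assumption B and in the range of Corollary 5, the factor $\ell$ is unavoidable if the first phase ignores second-order neighbors, and it disappears when they are used.

Theorem 2 is proved for the list (B1)–(B3). We have not shown that it persists when the margin is required for all mixed conditioning sets in (A4), or for all subsets of $N$ larger than $\ell$. It would also be useful to know the rate in Theorem 6 under a lower bound on the eigenvalues of the correlation matrix.

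## Appendix: Proofs of Theoretical Results

We use two standard facts.

**(F1)** For a fixed triple with $|S|\le n/2$,

$$P\big(|\hat\rho_{ij\mid S}-\rho_{ij\mid S}|\ge c/2\big)\le Ce^{-nc^2/C}.$$

Indeed, the residual Gram matrix is Wishart with $n-|S|$ degrees of freedom and scale equal to the conditional covariance [23, Section 4.3]. Apply $\chi^2$ tail bounds to the two standardized residuals, their sum and their difference.

**(F2)** Almost every parameter vector of a linear Gaussian model on a given DAG is faithful [24, Theorem 3.2]. Suppose that a nonsingular Gaussian law is Markov to $G$. Suppose also that each triple in some list is either d-separated in $G$ or has $|\rho|>c$. By continuity, there are faithful laws arbitrarily close to it with margin $c$ on that list.

### A. Upper Bounds and Proposition 4

*Proof of Lemma 1.* The set $pa(z)$ is admissible, because its members are adjacent to $z$ and conditioning on $z$ connects any two of them. If $z\notin an(i,j)$, it screens $z$ from both $i$ and $j$. Hence $W_{ij}\subseteq an(i,j)$.

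Let $\mathcal M$ be the moral graph of $an(i,j)$. If $S\subseteq N$ d-separates $i$ and $j$, then $S\cap an(i,j)$ separates them in $\mathcal M$. Let $S^*$ be an inclusion-minimal separator in $\mathcal M$ contained in this set. It suffices to prove $S^*\subseteq W_{ij}$, since $\mathcal M$ is also the moral graph of $an(\{i,j\}\cup W_{ij})$.

Let $z\in S^*$, and suppose that an admissible $P$ screens $z$ from both $i$ and $j$. By minimality, some path from $i$ to $j$ in $\mathcal M$ meets $S^*$ only at $z$. The set $P$ d-separates $z$ from $\{i,j\}\setminus P$, so it separates them in a moral graph that contains $\mathcal M$. Thus $P$ contains a node on each side of $z$ along the path.

These two nodes $u,v$ lie in different components of $\mathcal M-S^*$. They are therefore nonadjacent in $G$, and they are not both parents of $z$.

Both are adjacent to $z$ in $G$. If $u$ were not, the neighbors of $z$ in the moral graph of $an(u,z)$ would be a subset of $mb(z)\setminus\{u\}$ that d-separates $u$ from $z$. This would violate the first admissibility condition.

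Let $v$ be the later of the two in a topological order. Then $v$ is a child of $z$, so $z\in pa(v)\subseteq NB_z\setminus\{u,v\}$. But $pa(v)$ d-separates $u$ from $v$, which violates the second condition. ∎

*Proof of Theorem 3.* Let $z\in W_{ij}$ in the population run. Then $pa(z)$ fails to screen $z$ from one endpoint, say $j$, and (B2) gives $|\rho_{zj\mid pa(z)}|\ge c$. If $\varepsilon_z$ is the structural error of $z$, then

$$\operatorname{corr}(\varepsilon_z,X_j)^2=\rho_{zj\mid pa(z)}^2\,\frac{\operatorname{Var}(X_j\mid X_{pa(z)})}{\operatorname{Var}(X_j)}\ge\frac{c^2}{\kappa}.$$

The errors are independent, so for fixed $j$ these squared correlations sum to at most one. Hence $|W_{ij}|\le2\kappa/c^2$.

The population run consists of $O(4^B|N|^2)$ fixed tests. Each has margin $c$, by Assumption B and Lemma 1, and each conditions on at most $\max(B,2\kappa/c^2)$ variables. By (F1) and a union bound, all are answered correctly with probability at least $1-\alpha$. On that event the sample run equals the population run, which is correct by Lemma 1. ∎

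*Proof of Proposition 4.*

(1) Test all triples in $N$ with $|S|\le\ell$. There are at most $D^{\ell+2}$ of them, and (F1) applies.

(2) This is the usual hidden-edge argument; compare [5], [6]. Let $k=\lfloor D/6\rfloor$. Take $2k$ disjoint chains $p_v\to v\to t_v$, with targets $t_v$ and with unit coefficients and error variances. Alternative $r$ adds the edge $p_{2r-1}\to p_{2r}$ with coefficient $\theta$, a large constant times $c$. This creates one between-neighborhood edge and changes no blanket of a node in $N$.

Each component is a Gaussian Markov chain on at most six nodes, with all nonzero partial correlations at least a constant times $\theta$ in magnitude. Assumption B therefore holds. Under the null model, the $k$ likelihood ratios are independent and have second moment $(1-2\theta^2)^{-n/2}\le e^{2n\theta^2}$. If $n\theta^2\le\frac14\log k$, the uniform mixture has $\chi^2$ divergence at most $k^{-1/2}$ from the null, and the claim follows.

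(3) Standardize all variables. Let $S\subseteq N$ be a minimum separator of a between-neighborhood pair $i,j$. For $z\in S$, minimality, (B1) and $\rho_{ij\mid S}=0$ give

$$c\le|\rho_{ij\mid S\setminus z}|=|\rho_{iz\mid S\setminus z}\,\rho_{jz\mid S\setminus z}|.$$

Let $\Sigma$ be the full covariance matrix, and let $\beta$ be the coefficient vector in the regression of $X_i$ on $X_S$. Then $\rho_{iz\mid S\setminus z}^2\le\kappa\beta_z^2$.

We have $(\Sigma_{SS})^{-1}\preceq(\Sigma^{-1})_{SS}$. Each row of the latter matrix has at most $B+1$ nonzero entries, each of magnitude at most $\kappa$. Since $\beta^\top\Sigma_{SS}\beta\le1$, it follows that $\|\beta\|^2\le\kappa(B+1)$. The same bounds hold for $j$. Summing over $z$ and applying Cauchy–Schwarz gives $c|S|\le\kappa^2(B+1)$. ∎

### B. A Hidden Codeword

For $x\in[Q]^k$, let $\mathbf 1_x$ be the indicator vector of $\{(g,x_g):g\in[k]\}$ in $[k]\times[Q]$. Define the unit vector

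$$\phi_x=\frac{\mathbf 1_x-\mathbf 1/Q}{\sqrt{k(1-1/Q)}}.$$

If $x$ and $x'$ agree in a fraction $f$ of the positions, then

$$r(x,x'):=\langle\phi_x,\phi_{x'}\rangle=\frac{f-1/Q}{1-1/Q},\qquad \langle\phi_x,\mathbf 1_{x'}\rangle^2=k(1-1/Q)\,r(x,x')^2.\tag{1}$$

Fix a modulus $R$ and a list of subsets $E\subseteq[k]$, called *checks*. A *table* $\omega$ assigns a value $\omega_{E,g}(a)\in\mathbb Z_R$ to every check $E$, position $g\in E$ and symbol $a\in[Q]$. A word $x$ is a *codeword* if $\sum_{g\in E}\omega_{E,g}(x_g)=0$ for every check.

A codeword $x$ is *$\delta$-isolated* if every other codeword $x'$ differs from it in more than $\delta k$ positions. For the parameters used below, this implies $|r(x,x')|\le1-\delta$.

Consider two laws for $(\omega,\eta^{(1)},\dots,\eta^{(n)})$.

- Under the *null law*, $\omega$ is uniform, and the $\eta^{(m)}$ are independent $N(0,I)$ vectors, independent of $\omega$.
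- Under the *planted law*, $x$ is uniform. Given $x$, the table is uniform subject to $x$ being a codeword. Independently of the table, the $\eta^{(m)}$ are independent $N(0,I-\theta\phi_x\phi_x^\top)$ vectors.

**Lemma 8.** *Consider either of the following settings.*

- *(a) There is one check, $E=[k]$. Moreover $4\mid k$, $Q\ge2^{16}$, $R=Q^{k/4}$ and $\delta=1/8$.*
- *(b) An integer $\Delta\ge4$ is fixed. Moreover $4\Delta\mid k$, $16\le Q\le k$, $Q^\Delta\ge k^6$, $R=Q$ and $\delta=1/(3000\Delta^2)$. The checks are the blocks of $\Delta$ suitably chosen partitions of $[k]$ into sets of size $4\Delta$.*

*As $k\to\infty$, uniformly in $Q$, the planted word is $\delta$-isolated with probability $1-o(1)$. If $\theta\le1/2$, $n\theta^2\le(k\log Q)/10$ and $k$ is large, the two laws are within total variation distance $1/5$.*

*Proof.* **Choice of the partitions in (b).** Choose them independently and uniformly, and fix a set of $j\le\delta k$ positions. Reveal the blocks of these positions one at a time. Each of the $\Delta j$ placements falls in a block already used with conditional probability at most $4\Delta j/k$. The set therefore meets fewer than $\Delta j/2$ checks with probability at most

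$$2^{\Delta j}(4\Delta j/k)^{\Delta j/2}\le(16\Delta j/k)^{2j}.$$

Multiplying by $(ek/j)^j$ gives at most $4^{-j}$. Hence we can fix partitions for which every set of $j\le\delta k$ positions meets at least $\Delta j/2$ checks.

**Isolation.** For a uniform table, the sums of two words on a check where they differ are independent and uniform. Thus a word that differs from the planted one on $m$ checks is a codeword with probability $R^{-m}$. Isolation fails with probability at most $2^kQ^{k/8}/R\le2^{-k}$ in (a), and at most $\sum_{j\ge1}(kQ^{1-\Delta/2})^j=o(1)$ in (b).

**Total variation.** Let $x,x'$ be independent uniform words. Let $Y$ count the checks on which they agree entirely, and put $r=r(x,x')$. Under the null law, the expected product of their likelihood ratios is

$$R^Y(1-\theta^2r^2)^{-n/2}\le R^Ye^{n\theta^2r^2}.$$

The first factor follows from the independence just noted, and the second is a Gaussian integral. By Cauchy–Schwarz,

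$$1+\chi^2\le\big(\mathbb E R^{2Y}\big)^{1/2}\big(\mathbb E e^{2n\theta^2r^2}\big)^{1/2}.$$

In (a), $\mathbb ER^{2Y}\le1+Q^{-k/2}$. In (b), $Y$ is a sum of $\Delta$ variables, each binomial with $k/(4\Delta)$ trials and success probability $Q^{-4\Delta}$. Hölder's inequality then gives $\mathbb ER^{2Y}\le(1+Q^{-2\Delta})^k$. Both bounds are $1+o(1)$.

The Kearns–Saul inequality [25], [26] states that a Bernoulli variable $Z$ with mean $\pi<1/2$ satisfies, for all real $s$,

$$\mathbb Ee^{s(Z-\pi)}\le\exp\left(\frac{(1-2\pi)s^2}{4\log((1-\pi)/\pi)}\right).$$

With (1) and $Q\ge16$, this gives $\mathbb Ee^{sr}\le e^{s^2/(2k\log Q)}$. Averaging over $s\sim N(0,4n\theta^2)$ yields

$$\mathbb Ee^{2n\theta^2r^2}\le\left(1-\frac{4n\theta^2}{k\log Q}\right)^{-1/2}\le0.6^{-1/2}.$$

Thus $\chi^2\le0.14$ for large $k$. The total variation distance is at most $\frac12\sqrt{\chi^2}<1/5$. ∎

### C. Proof of Theorem 2

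In this proof, implied constants depend only on $\epsilon$, and $o(1)$ refers to $\ell\to\infty$. Choose an integer $J\ge1$ with $2/(2J+1)<\epsilon$, and put

$$\gamma=\ell^{-2/(2J+1)},\qquad \Delta=24(J+1)(2J+1),\qquad Q=\lceil\ell^{6/\Delta}\rceil.$$

Let $k$ be the largest multiple of $4\Delta$ with $(\Delta+1)k\le\ell$. Then Lemma 8(b) applies, and $k\log Q\asymp\ell\log\ell$.

Set $\theta=C_\epsilon c$, with $C_\epsilon$ to be chosen at the end. For large $\ell$ we have $\theta\le\gamma/(2\ell)$. The implied constants below do not depend on $C_\epsilon$.

**Step 1: a graph that encodes the code.** Given a table $\omega$, define a graph $H$ whose vertices form $\ell$ groups:

- one group $\{(g,a):a\in[Q]\}$ for each position $g$;
- one group $\{(E,g,a,u):a\in[Q],\,u\in\mathbb Z_Q\}$ for each check $E$ and each $g\in E$, where only $u=0$ is allowed if $g=\min E$;
- $\ell-(\Delta+1)k$ groups that each consist of one isolated vertex.

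Make each group a clique. Join $(g,a')$ to $(E,g,a,u)$ if $a'\ne a$. If $g^+$ is the cyclic successor of $g$ in $E$, join $(E,g,a,u)$ to $(E,g^+,a',u')$ whenever $u'\ne u+\omega_{E,g}(a)$.

An independent set of size $\ell$ chooses a word and all its partial check sums, and forces each total to be zero. These independent sets therefore correspond bijectively to codewords. Write $S_x$ for the set belonging to $x$.

The vertex set of $H$ does not depend on $\omega$. The maximum degree is at most $d_H=(\Delta+1)Q^2$, and our choices give

$$d_H^{\,J+1}\sqrt\gamma=o(1),\qquad \gamma^{J+1/2}=1/\ell.\tag{2}$$

We also write $H$ for the adjacency matrix, and extend $\phi_x$ to its index set by zeros.

**Step 2: the law on $N$.** The *hubs* are the vertices of $H$ and two further nodes, $1$ and $2$. Put $\phi=\phi_x$ in the planted case and $\phi=0$ in the null case. Let

$$X_s=\frac{h}{\sqrt\ell}+\zeta_s\quad(s\in H),\qquad X_i=h+\xi_i\quad(i=1,2).$$

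Here $h,\zeta,\xi$ are independent and centered Gaussian, with $\operatorname{Var}h=1$ and

$$\operatorname{Cov}\zeta=I+\gamma H-\theta\phi\phi^\top,\qquad \operatorname{Cov}\xi=\begin{pmatrix}1&-\tau\\-\tau&1\end{pmatrix}.$$

In both the null and planted cases, we take

$$F^*=\ell+\frac{\theta k(1-1/Q)}{1-\theta(1-1/Q)},\qquad \tau=\frac1{1+F^*/\ell}<\frac12.$$

The covariance matrix of the hubs has smallest eigenvalue at least $1/2$. Each hub $v$ has a target $t_v$, equal to $X_v$ plus independent noise of variance $\sigma^2=1/20$.

Suppose that $S$ consists of distinct hubs in $H$, some possibly replaced by their targets. Let $\Gamma_S$ be the covariance of $X_S$ given $h$. Then

$$\operatorname{Cov}(X_1,X_2\mid X_S)=\frac1{1+F(S)/\ell}-\tau,\qquad F(S)=\mathbf 1^\top\Gamma_S^{-1}\mathbf 1.\tag{3}$$

For a codeword set $S=S_{x'}$, the Sherman–Morrison formula gives

$$F(S)=\ell+\frac{\theta\langle\phi,\mathbf 1_{x'}\rangle^2}{1-\theta\|\phi_S\|^2}.\tag{4}$$

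In the planted case, $F(S_x)=F^*$, so $X_1\perp X_2\mid X_{S_x}$.

**Step 3: a DAG with this marginal law.** In the planted case, let $\beta$ be the coefficient vector in the regression of $h$ on $X_{S_x}$. Its entries are $(1+o(1))/(2\sqrt\ell)$. In the null case, omit all terms involving $\beta$.

Give each hub $v$ a parent $p_v$. Give each $s\in H$ two further children $w_s^1,w_s^2$. Add nodes $u_1,u_2$, and use the equations

$$X_v=X_{p_v}+e,\qquad X_{t_v}=X_v+e,\qquad X_{w_s^i}=X_s+e,$$

$$X_{p_i}=X_{u_i}+\sum_{s\in S_x}\beta_sX_{w_s^i}+e\qquad(i=1,2).$$

Each occurrence of $e$ is an independent error of variance $\sigma^2$.

It remains to specify the vector $(X_{u_1},X_{u_2},(X_{p_s})_{s\in H})$. Let $\Omega$ be the covariance, under Step 2, of

$$\big(X_1-\beta^\top X_{S_x},\;X_2-\beta^\top X_{S_x},\;(X_s)_{s\in H}\big).$$

The inverse of this change of variables has norm at most $1+\sqrt2\|\beta\|\le2$, so $\Omega\succeq I/8$. Give the remaining vector the covariance

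$$\Omega-\sigma^2\operatorname{diag}(2+\|\beta\|^2,\,2+\|\beta\|^2,\,1,\dots,1).$$

This matrix is positive definite, because $\|\beta\|^2=1/4+o(1)$. The equations now reproduce the law of Step 2 exactly.

In the null case, generate this vector by a complete DAG that starts with $u_1\to u_2$. In the planted case, $X_{u_1}$, $X_{u_2}$ and $(X_{p_s})_{s\in S_x}$ are mutually independent. Order the nodes as $(p_s)_{s\in S_x}$, then $u_1,u_2$, then the other $p_s$. Give $u_1,u_2$ no parents, and give every $p_s$ all its predecessors in this order.

In the resulting DAG, $N$ consists of the hubs and their targets. The blankets are

$$mb(s)=\{p_s,w_s^1,w_s^2,t_s\},\qquad mb(i)=\{p_i,t_i\},\qquad mb(t_v)=\{v\}.$$

They do not depend on $\omega$ or $x$. We have $|O|\le5\ell Q^2+6\le\ell^2$. The variance inflation factors in $N$ are at most $80+o(1)$.

Every pair of hubs, except $\{1,2\}$ in the planted case, is connected by a collider-free path whose interior lies outside $N$. In the planted case, $S_x$ d-separates $1$ and $2$. Each target is separated from all other nodes by its hub. Hence the separation order is at most $\ell$, and **the edge between $1$ and $2$ is present exactly in the null case**.

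**Step 4: the triples in (B1).** If an endpoint is a target whose hub lies in $S$, the triple is d-separated. Otherwise, a set of ancestors in (B1) is contained in $S_x$, or is empty in the null case. So we may assume $|S|\le\ell$.

For the pair $\{v,t_v\}$, the partial correlation is bounded below, since $\operatorname{Var}(X_v\mid X_S)\ge1/80$.

In all remaining cases, the endpoints belong to distinct hubs $v,v'\notin S$. Delete from $S$ the nodes $t_v,t_{v'}$ and all targets whose hubs lie in $S$. Replace the endpoints by $v,v'$.

These operations change the partial correlation by a bounded factor. Indeed, the resulting $2\times2$ conditional covariance has eigenvalues in $[1/2,4]$. Restoring the original triple only adds bounded nonnegative diagonal terms to this matrix or to its inverse.

For the coordinates of the reduced triple that belong to $H$, the covariance given $h$ is $I+A-\theta\phi\phi^\top$, suitably restricted. Here $A$ is $\gamma H$ plus a diagonal matrix with entries in $\{0,\sigma^2\}$. Its entries are nonnegative, and its row sums are at most $1/20+o(1)$.

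*The pair $\{1,2\}$.* The identity $(I+A)^{-1}=I-A+A(I+A)^{-1}A$ gives

$$\mathbf 1^\top(I+A)^{-1}\mathbf 1\le|S|-\tfrac12\mathbf 1^\top A\mathbf 1.$$

Unless $S$ is a codeword set, either $|S|<\ell$ or $\mathbf 1^\top A\mathbf 1\ge2\gamma$. Since $\Gamma_S\succeq(1-2\theta)(I+A)$, we then have

$$F(S)\le\frac{\ell-\gamma}{1-2\theta}\le\ell.$$

For codeword sets in the null case, $F(S)=\ell$. If the planted word is $\delta$-isolated and $x'\ne x$, then (1) and (4) give

$$F(S_{x'})-\ell\le(1-\delta)^2(F^*-\ell).$$

Here we used $\|\phi_{S_{x'}}\|\le\|\phi_{S_x}\|$. Since $F^*-\ell\asymp\theta\ell$, equation (3) gives a partial correlation $\gtrsim\theta$ for every set other than the planted separator.

*Other pairs of hubs.* The partial correlation is comparable in magnitude to the corresponding entry of the inverse covariance of the reduced triple. Removing the term $\theta\phi\phi^\top$ changes that entry by $O(\theta)=o(1/\ell)$, so we omit this term.

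Let $\mu$ be the vector of loadings on $h$, and let $\Theta$ be the inverse covariance given $h$. The inverse covariance is

$$\Theta-\frac{yy^\top}{1+\mu^\top y},\qquad y=\Theta\mu.$$

The matrix $\Theta$ is block diagonal. One block is $(I+A)^{-1}$. The block belonging to $1,2$ has nonnegative entries. Consequently,

$$y_s\asymp\ell^{-1/2}\ \ (s\in H),\qquad y_1,y_2\asymp1\ \text{ when present},\qquad \mu^\top y=O(1).$$

The entry for a pair $\{s,i\}$ therefore has magnitude $\asymp\ell^{-1/2}$. For $s,s'\in H$, the entry is $\Theta_{ss'}$ minus a positive term of order $1/\ell$. We must rule out cancellation.

Let $L$ be the diagonal part of $I+A$. With $H$ restricted to the coordinates present,

$$(I+A)^{-1}=\sum_{m\ge0}(-\gamma)^mL^{-1}(HL^{-1})^m.$$

The $(s,s')$ entry of term $m$ has magnitude at most $(\gamma d_H)^m$. It vanishes if there is no walk of length $m$ from $s$ to $s'$. Otherwise its magnitude is at least $\gamma^m2^{-m-1}$.

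If $s$ and $s'$ are within distance $J$ in the restricted graph, the first nonzero term dominates by (2). Then $|\Theta_{ss'}|\gtrsim\gamma^J=\gamma^{-1/2}/\ell$, which is much larger than $1/\ell$. If they are farther apart or disconnected, then $|\Theta_{ss'}|\le2(\gamma d_H)^{J+1}=o(1/\ell)$. In both cases the partial correlation has magnitude $\gtrsim1/\ell$.

**Step 5: the triples in (B2) and (B3).** For a target, these are covered by Step 4. For a hub $v$, the variables in $NB_v$ form a star centered at $v$, with variances bounded above and below. Triples in (B3) are d-separated. Triples in (B2) with $j\in mb(v)$ have partial correlation bounded below by a constant.

Now let $j\in N\setminus NB_v$ and $S\subseteq mb(v)$. Suppose first that $j$ is not a descendant of $v$. If $p_v\in S$, the triple is d-separated. Otherwise, $S$ consists of independently perturbed copies of $X_v$. The partial correlation is then comparable to the marginal correlation, which was bounded in Step 4.

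The only other case is $v\in S_x$ and $j\in\{i,t_i\}$ with $i\in\{1,2\}$. Write $X_j=\beta_vX_{w_v^i}+Y$, where $Y$ is independent of the errors of $v$ and its children. Up to bounded factors, the conditional covariance of $X_v$ and $X_j$ is as follows.

| | $p_v\notin S$ | $p_v\in S$ |
|---|---|---|
| $w_v^i\notin S$ | $\ell^{-1/2}$ | $\sigma^2\beta_v$ |
| $w_v^i\in S$ | $\ell^{-1/2}-\beta_v\operatorname{Var}X_v$ | $0$, by d-separation |

All three nonzero entries are of order $\ell^{-1/2}$.

**Step 6: conclusion.** Choose $C_\epsilon$ large, and then $\ell_\epsilon$ large. Consider any null model, or any planted model with a $\delta$-isolated word. Every triple in (B1)–(B3) is either d-separated or has $|\rho|>c$. By (F2), an arbitrarily small perturbation of the model satisfies Assumption B.

Before this perturbation,

$$\operatorname{Cov}\zeta=\tfrac12(I-2\theta\phi\phi^\top)+(\tfrac12I+\gamma H),$$

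and the second summand is positive semidefinite. Thus one randomized map, the same in both cases, produces the sample on $N$ from the observations of Lemma 8(b) with parameter $2\theta$.

If $4n\theta^2\le(k\log Q)/10$, the two average error probabilities for deciding the edge between $1$ and $2$ sum to at least $4/5$. Discarding non-isolated words and applying (F2) lowers this bound by $o(1)$. Some model satisfying Assumption B therefore has error probability greater than $1/3$. ∎

### D. Proofs of Theorem 6 and Corollary 7

**Upper bound.** Test all triples listed in Assumption A. There are at most $D^2(eD/q)^q$ of them. By (F1), all are answered correctly with probability at least $2/3$ once $n\ge Cq\log(D/q)/c^2$.

These answers determine the between-neighborhood edges by the definition of separation order. They also determine the other edges. Indeed, two nonadjacent nodes of $N$ are separated by the parents of the later one, which form a subset of $O$ of size at most $q$.

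**The law.** Let $k$ be the largest multiple of four with $k+4\le q$. Put $Q=\lfloor D/(3q)\rfloor$ and $\theta=200c$, and use Lemma 8(a).

Give the index $s=(g,a)$ the integer weight $w_s=\omega_{[k],g}(a)\in\{0,\dots,R-1\}$. Add a group $k+1$ with $k$ indices, of weights $0,-R,\dots,-(k-1)R$. A set with one index from each group has total weight zero exactly when it consists of a codeword $x$ and the matching last index. Call this set $S_x$.

Under either law, the weights within each group are distinct with probability at least $1-kQ^2/R=1-o(1)$. Assume this event, and assume isolation in the planted case.

Extend $\eta$ to the last group by independent standard normals. Let $h\sim N(0,1)$, and let $(U_1,\dots,U_{k+1})$ be standard Gaussian on the hyperplane $\sum_gU_g=0$. Take $\eta,h,U$ independent. For a large number $\Lambda$ and an index $s$ in group $g$, put

$$Z_s=\Lambda^2U_g+\left(\Lambda w_s+\frac1{\sqrt{k+1}}\right)h+\eta_s.$$

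Let $v(S)=\operatorname{Var}(h\mid Z_S)$ and $\theta'=\theta k(1-1/Q)/(k+1)\in[\theta/2,\theta]$. As $\Lambda\to\infty$, every set $S$ falls into one of three cases.

- Suppose that $S$ contains two indices from one group, or has one from each group and nonzero total weight. A difference or a sum cancels $U$ and leaves a diverging multiple of $h$. Hence $v(S)\to0$.
- Suppose that $S$ has at most one index per group and misses some group. Then $\Lambda^{-2}Z_S$ tends to a nondegenerate vector independent of $h$. Hence $v(S)\to1$.
- Suppose that $S=S_{x'}$. The rescaled contrasts tend to a nondegenerate function of $U$, while the sum is $\sqrt{k+1}\,h+\sum_{s\in S}\eta_s$. By (1),
 $$v(S)\to\frac{1-\theta'r^2}{2-\theta'r^2},$$
 where $r=r(x,x')$ in the planted case and $r=0$ in the null case.

Define

$$X_1=h+\xi_1,\qquad X_2=h+\xi_2,\qquad X_t=X_1+X_2+e_t,\qquad X_y=X_1+X_2+e_y.$$

The errors $e_t,e_y$ are independent standard normals. The pair $\xi$ is independent of the other noise variables, with unit variances and covariance $-\tau$.

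In the null case, take $\tau=\tau_0:=(1-\theta')/(2-\theta')\in[1/3,1/2]$. In the planted case, take $\tau=v(S_x)$, which tends to $\tau_0$. Then $X_1\perp X_2\mid Z_{S_x}$ holds exactly in the planted case.

**The DAGs.** The nodes are $1,2,t,y,h$ and the indices of $Z$, and $T=\{t\}$. In both cases, $t$ has parents $1,2$. The parents of $y$ are all other nodes except $t$, some with coefficient zero for now.

In the null case, take a complete DAG on $h$ and $Z$, and add $h\to1$, $h\to2$ and $1\to2$.

In the planted case, order the nodes other than $t,y$ as $S_x,1,2,h$, followed by the rest of $Z$. Each node has all its predecessors as parents, with two exceptions: $1$ is not a parent of $2$, and neither $1$ nor $2$ is a parent of an index of $Z$. The law is Markov to this DAG, because $X_1\perp X_2\mid Z_{S_x}$ and $(X_1,X_2)\perp Z\mid h$.

In every case $N=\{1,2,t\}$. Because of $y$, the blankets of $1$ and $2$ contain all other nodes. Degrees in $N$ are at most $k+4\le q$, and there are $kQ+k+5\le D$ variables. The variance inflation factors in $N$ are at most $8$. The edge between $1$ and $2$ is present exactly in the null case.

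**The margin.** If $S$ contains neither $t$ nor $y$, then

$$\rho_{12\mid S}=\frac{v(S)-\tau}{1+v(S)},$$

where $v(S)=0$ if $h\in S$. The function $(1-u)/(2-u)$ has derivative at most $-1/4$ on $[0,1]$. Isolation gives $1-r^2\ge1/8$ for every codeword other than the planted one. So, except at the planted separator, the limiting magnitude is at least $\theta/128>c$.

The difference $X_1-X_2$ has variance at least $2$ and is independent of $(X_1+X_2,h,Z,X_t,X_y)$. If $S$ contains $t$ or $y$, then $\operatorname{Var}(X_1+X_2\mid X_S)\le1$. Hence $\rho_{12\mid S}\le-1/3$.

For the pair $\{1,t\}$, the conditional covariance is $\operatorname{Var}(X_1+X_2\mid X_S)$ if $2\in S$, and half of that otherwise. This variance is at least the variance of $X_1$ given all other variables, which is at least $1/4$. Hence $\rho_{1t\mid S}\ge1/30$. The pair $\{2,t\}$ is symmetric.

**Conclusion.** There are finitely many tables, words and conditioning sets. For large $\Lambda$, (F2) therefore supplies faithful models with margin $c$ for all pairs in $N$ and all $S\subseteq O$.

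With $\tau$ replaced by $\tau_0$, one randomized map produces the data from the observations of Lemma 8(a) in both cases. For fixed $n$, this replacement and (F2) change the sampling laws by arbitrarily little in total variation. If $n\theta^2\le(k\log Q)/10$, the two average errors therefore sum to at least $4/5-o(1)$. This proves Theorem 6.

For Corollary 7,

$$\frac{nc^2}{q\log(D/q)}\asymp\frac{n^{b-2d}}{\log n}.$$

If $d<b/2$, this ratio diverges, and the union bound above tends to zero. If $d\ge b/2$, the ratio tends to zero, and the lower bound applies. ∎
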